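# Exact conditions for consistent estimation in the functional convolution model

Claude

*Autonomous unpublished manuscript*

**Résumé.** On observe des copies indépendantes du Modèle Fonctionnel de Convolution $Y=\theta*X+\epsilon$, où l'entrée $X$ n'est pas presque sûrement nulle et le bruit est indépendant de $X$. Sur la classe des bruits centrés dont la norme admet un moment d'ordre $p\ge1$, l'estimateur ridge de Fourier est universellement consistant si et seulement si $\lambda_n/n\to0$ et $\liminf\lambda_n/n^{\max(0,2/p-1)}>0$. La convergence est alors presque sûre. Si $\mathbb E\|X\|_{L^1}^2<\infty$, la même condition, imposée au plus petit paramètre candidat, caractérise la consistance universelle de la validation croisée. Une version repondérée de l'estimateur converge presque sûrement sans hypothèse de moment, dès que $X$ n'est pas déterministe.

**Mots-clés.** Données fonctionnelles; Déconvolution; Régression ridge; Validation croisée; Consistance forte.

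**Abstract.** We observe independent copies of the Functional Convolution Model (FCVM) $Y=\theta*X+\epsilon$, where the input $X$ is not almost surely zero and the noise is independent of $X$. Over the class of centered noises whose norm has a moment of order $p\ge1$, the Fourier ridge estimator of $\theta$ is universally consistent in $L^2$ if and only if its parameter satisfies $\lambda_n/n\to0$ and $\liminf\lambda_n/n^{\max(0,2/p-1)}>0$. The convergence is then almost sure. When $\mathbb E\|X\|_{L^1}^2<\infty$, the same condition, imposed on the smallest candidate parameter, characterizes the universal consistency of predictive and generalized cross-validation. Unconstrained cross-validation can be inconsistent even for bounded input and noise. Finally, a reweighted version of the estimator is strongly consistent without any moment or centering assumption, provided that $X$ is not deterministic.

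**Keywords.** Functional data; Deconvolution; Ridge regression; Cross-validation; Strong consistency.

## 1 Introduction

In Functional Data Analysis, a response curve often depends on the past of an input curve. The FCVM describes this dependence by

$$Y(t)=\int_0^t\theta(s)X(t-s)\,ds+\epsilon(t),\qquad t\ge0.\tag{1}$$

Manrique, Crambes and Hilgert, in the paper cited here as [MCH], estimate $\theta$ from an i.i.d. sample $(X_i,Y_i)_{i\le n}$. They take Fourier transforms, which turns (1) into the concurrent model

$$\mathcal Y(\xi)=\beta(\xi)\mathcal X(\xi)+\varepsilon(\xi),\qquad\xi\in\mathbb R,\tag{2}$$

and they perform a ridge regression with parameter $\lambda_n$ at every frequency. Their main theorem gives $L^2$ consistency in probability. It assumes centered input and noise with second moments, a support condition on $\beta$, and a nonrandom parameter with $\sqrt n\ll\lambda_n\ll n$. Their simulations choose $\lambda_n$ by cross-validation, a case which that theorem does not cover. Manrique et al. [2018] develop the method for the concurrent model, with rates in probability under further assumptions, and discuss the practical choice of the parameter.

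Related questions have been answered in other settings. For finite-dimensional least squares, strong consistency is due to Lai et al. [1978], and sharp design conditions for errors of infinite variance were found by Chen et al. [1996] and Jin and Chen [1999]. Harrach et al. [2020] regularize averages of repeated measurements through one fixed operator. For generalized cross-validation in inverse problems, Lukas [2006] addresses its tendency to regularize too little, and Jahn and Kirilin [2025] give convergence results. To our knowledge, neither the exact range of admissible parameters in the FCVM nor the consistency of its cross-validated estimator was known.

We settle both questions, for each moment class of the noise. In particular, under the hypotheses of [MCH], the lower bound $\sqrt n$ can be replaced by any positive constant and by nothing smaller, the convergence is almost sure, and the support condition is automatic for a nonzero input. We also show that reweighting the observations removes all moment assumptions when the input is not deterministic.

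## 2 Model and Estimators

### 2.1 Notations

We write $L^r=L^r(\mathbb R,\mathbb C)$, $\|\cdot\|$ for the $L^2$ norm, $\|\cdot\|_1$ for the $L^1$ norm, and $z^*$ for the conjugate of $z$. A function is *causal* if it vanishes on $(-\infty,0)$. The transform $\mathcal Ff(\xi)=\int f(t)e^{-2\pi\mathrm it\xi}dt$ is unitary on $L^2$ and satisfies $\sup|\mathcal Ff|\le\|f\|_1$. The transforms of $\theta,X,Y,\epsilon$ are $\beta,\mathcal X,\mathcal Y,\varepsilon$, taken in jointly measurable versions. For $1\le p\le\infty$ we put

$$r_n:=n^{\max(0,\,2/p-1)}.$$

### 2.2 General Hypotheses of the FCVM

The pairs $(X_i,\epsilon_i)$ are independent copies of $(X,\epsilon)$. Each statement specifies which of the following hypotheses it uses.

$(H1)$ $\theta\in L^2$ is causal. $X$ and $\epsilon$ are independent causal random functions with values in $L^1$ and $L^2$ respectively, and $\mathbb P(X\ne0)>0$.

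$(H2_p)$ $\|\epsilon\|\in L^p(\mathbb P)$ and $\mathbb E\epsilon=0$.

$(H3)$ $\mathbb E\|X\|_1^2<\infty$.

Except in the trivial case $X=0$ a.s., the hypotheses of [MCH] imply $(H1)$, $(H2_2)$ and $(H3)$.

### 2.3 Functional Fourier Deconvolution Estimator (FFDE)

Let $S_n:=\sum_{i\le n}|\mathcal X_i|^2$. The Functional Ridge Regression Estimator (FRRE) and the FFDE of [MCH] are

$$\hat\beta_n(\lambda):=\frac{\sum_{i\le n}\mathcal Y_i\mathcal X_i^*}{S_n+\lambda},\qquad\hat\theta_n(\lambda):=\mathcal F^{-1}\hat\beta_n(\lambda),\tag{3}$$

with $\hat\beta_n(\infty):=0$. They have the same error: $\|\hat\theta_n(\lambda)-\theta\|=\|\hat\beta_n(\lambda)-\beta\|$.

A superscript $(i)$ means that observation $i$ is deleted, and $(0)$ means that none is. For $n\ge2$, the predictive and generalized cross-validation criteria are

$$PCV_n(\lambda):=\frac1n\sum_{i=1}^n\|\mathcal Y_i-\hat\beta_n^{(i)}(\lambda)\mathcal X_i\|^2,\qquad GCV_n(\lambda):=\frac1n\sum_{i=1}^n\left\|\frac{\mathcal Y_i-\hat\beta_n(\lambda)\mathcal X_i}{1-S_n/(n(S_n+\lambda))}\right\|^2.$$

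We denote either one by $CV_n$. It is continuous on $(0,\infty]$ by dominated convergence.

### 2.4 A Reweighted FFDE

Let $k=\lfloor n/2\rfloor\ge1$. For $j\le k$, set $w_j:=(1+\|X_{2j}-X_{2j-1}\|_1)^{-1}$ and

$$\mathcal U_j:=w_j(\mathcal X_{2j}-\mathcal X_{2j-1}),\qquad\mathcal V_j:=w_j(\mathcal Y_{2j}-\mathcal Y_{2j-1}).$$

With $h(y):=(1+\|y\|^2)^{1/2}$, let $\tilde\beta_n$ be the minimizer over $b\in L^2$ of the continuous, strongly convex function

$$F_k(b):=\frac1k\sum_{j=1}^kh(\mathcal V_j-b\,\mathcal U_j)+\frac{k^{-1/4}}2\|b\|^2,\tag{4}$$

and let $\tilde\theta_n:=\mathcal F^{-1}\tilde\beta_n$. The first-order condition is a weighted form of (3):

$$\tilde\beta_n=\frac{\sum_j\pi_j\mathcal V_j\mathcal U_j^*}{\sum_j\pi_j|\mathcal U_j|^2+k^{3/4}},\qquad\pi_j=\frac1{h(\mathcal V_j-\tilde\beta_n\mathcal U_j)}.$$

## 3 Consistency of the Estimators

Our main result is the following characterization.

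**Theorem 1** *Let $1\le p\le\infty$. Let $\Lambda_n$ be nonrandom compact subsets of $(0,\infty]$ with smallest elements $\lambda_n<\infty$, and let $\hat\lambda_n$ be the smallest minimizer of $CV_n$ on $\Lambda_n$. The following are equivalent.*

*(a) The sequence $(\lambda_n)$ satisfies*

$$\frac{\lambda_n}n\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\lambda_n}{r_n}>0.\tag{5}$$

*(b) In every model satisfying $(H1)$ and $(H2_p)$, $\|\hat\theta_n(\lambda_n)-\theta\|\to0$ almost surely and in mean of order $\min(p,2)$.*

*(c) In every model satisfying $(H1)$, $(H2_p)$ and $(H3)$, $\|\hat\theta_n(\hat\lambda_n)-\theta\|\to0$ almost surely.*

*(d) In every model satisfying $(H1)$, $(H2_p)$ and $(H3)$, $\|\hat\theta_n(\hat\lambda_n)-\theta\|\to0$ in probability.*

**Condition (5)** allows a constant parameter when $p\ge2$. The range used in [MCH] remains valid down to $p=4/3$. For $p=1$ no sequence satisfies (5). Taking $\Lambda_n=\{\lambda_n\}$ shows that (5) is also necessary for universal convergence in probability with a nonrandom parameter. The almost sure part of (b) holds for any random parameters that satisfy (5) almost surely, by the same proof.

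**The input** needs no moment and no centering in (b). No support condition appears because causality already forces $\mathbb E|\mathcal X|^2>0$ almost everywhere (Section 4.1).

Below the threshold, the error need not even be bounded in probability. In the next statement $S_n>0$ everywhere, so $\hat\beta_n$ and $CV_n$ are also defined at $\lambda=0$, where the error may be infinite.

**Theorem 2** *Let $1\le p\le\infty$, and let $\lambda_n>0$ be nonrandom with $\lambda_n/n\to0$ and $\liminf\lambda_n/r_n=0$. Let $\theta\in L^2$ be causal and nonzero, and let $X(t)=\rho e^{-t}\mathbf 1_{t\ge0}$, where $\rho$ is a uniform random sign. Let $\hat\lambda_n\in[0,\infty]$ be measurable functions of the first $n$ observations that always satisfy $CV_n(\hat\lambda_n)\le CV_n(\lambda_n)$. Then there is a real symmetric noise, independent of $X$ and supported in $[0,1]$, with $\sup_t|\epsilon(t)|\in L^p(\mathbb P)$, such that*

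$$\limsup_{n\to\infty}\mathbb P\big(\|\hat\beta_n(\hat\lambda_n)-\beta\|>K\big)\ge0.14\qquad\text{for every }K>0.$$

**Unconstrained cross-validation** is covered by taking $p=\infty$ and $\lambda_n=1/n$. It is therefore inconsistent in a model that satisfies all the model hypotheses of [MCH]. By Theorem 1, restricting the search to $[c,\infty]$, for any fixed $c>0$, makes it strongly consistent in all such models.

**Theorem 3** *Assume only $(H1)$ and that $X$ is not almost surely equal to a fixed function. Then $\|\tilde\theta_n-\theta\|\to0$ almost surely.*

**The condition on $X$** cannot be removed for any estimator. If $X=g$ a.s., the pairs $(\theta,\epsilon)$ and $(\theta+f,\epsilon-f*g)$ produce the same data for every causal $f\in L^2$.

## 4 Proofs

### 4.1 The Bias

Put $M_n:=\sum_{i\le n}\varepsilon_i\mathcal X_i^*$. Then

$$\hat\beta_n(\lambda)-\beta=N_n(\lambda)-B_n(\lambda),\qquad N_n(\lambda):=\frac{M_n}{S_n+\lambda},\quad B_n(\lambda):=\frac{\lambda\beta}{S_n+\lambda}.\tag{6}$$

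At each frequency, $|N_n(\lambda)|$ decreases with $\lambda$, while $|B_n(\lambda)|$ increases with $\lambda$ and is at most $|\beta|$.

If $f\in L^1$ is causal and nonzero, then $\mathcal Ff$ is the boundary value of a nonzero bounded analytic function on the lower half-plane. Such a boundary value is nonzero almost everywhere, by the uniqueness theorem of F. and M. Riesz (see Duren [1970]). By $(H1)$ and Fubini's theorem, $m:=\mathbb E|\mathcal X|^2$ is thus positive almost everywhere. The strong law and Fubini's theorem give

$$\text{almost surely, for almost every }\xi,\qquad S_n(\xi)/n\to m(\xi)\in(0,\infty].\tag{7}$$

On this event, dominated convergence yields

$$\|B_n(t_n)\|\to0\qquad\text{for every positive sequence }t_n=o(n).\tag{8}$$

### 4.2 The Noise Term

We start with a maximal inequality at one frequency. Without deletion, the argument is the classical one behind the inequality of Hájek and Rényi [1955]. We need it uniformly over the deleted observation.

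**Lemma 1** *Let $x_i\in\mathbb C$ be nonrandom, and let $e_i$ be independent centered complex variables with $\mathbb E|e_i|^2\le\sigma^2$. For $\lambda>0$, put $s_n=\sum_{i\le n}|x_i|^2$ and $R_n=\sum_{i\le n}e_ix_i^*/(s_n+\lambda)$. Then*

$$\mathbb E\sup_n\max_{0\le i\le n}|R_n^{(i)}|^2\le116\,\sigma^2/\lambda.$$

*If $s_n\to\infty$, then $\max_{0\le i\le n}|R_n^{(i)}|\to0$ almost surely.*

*Proof.* Let $b_i=s_i+\lambda$, $d_i=e_ix_i^*/b_i$ and $Q_n=\sum_{i\le n}d_i$. We have

$$\sum_i\mathbb E|d_i|^2\le\sigma^2\sum_i(b_{i-1}^{-1}-b_i^{-1})\le\sigma^2/\lambda.$$

Hence $Q_n$ converges almost surely, and $\mathbb E\sup_n|Q_n|^2\le4\sigma^2/\lambda$ by Doob's inequality. Summation by parts gives $R_n=Q_n-b_n^{-1}\sum_{i\le n}(b_i-b_{i-1})Q_{i-1}$. Therefore

$$\mathbb E\sup_n|R_n|^2\le16\sigma^2/\lambda,\qquad\text{and }R_n\to0\text{ a.s. if }s_n\to\infty.\tag{9}$$

Let $j_n$ be the first index maximizing $|x_i|$ over $1\le i\le n$. For $i\notin\{0,j_n\}$ we have $|x_i|^2\le s_n/2$. It follows that

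$$\max_{i\ne j_n}|R_n^{(i)}|\le2|R_n|+2\max_{1\le i\le n}|d_i|b_i/b_n.$$

The supremum over $n$ of the right side has second moment at most $(8+2)^2\sigma^2/\lambda$. If $s_n\to\infty$, the right side tends to zero almost surely, because $d_i\to0$.

It remains to treat $i=j_n$. Since $j_{n+1}\in\{j_n,n+1\}$, the nonrandom sets $I_n=\{1,\dots,n\}\setminus\{j_n\}$ increase by one element at each step. List the indices in their order of entry. Then $R_n^{(j_n)}$ is the statistic $R_{n-1}$ of the reordered sequence, so (9) applies to it and contributes $16\sigma^2/\lambda$. Finally, $\sum_{i\in I_n}|x_i|^2\ge\min(s_k,s_n-s_k)$ for every $k\le n$, so this sum diverges whenever $s_n$ does. ∎

**Lemma 2** *Assume $(H1)$ and $(H2_p)$ with $1<p\le2$. Almost surely, for every $c>0$,*

$$\sup_{\lambda\ge cr_n}\ \max_{0\le i\le n}\|N_n^{(i)}(\lambda)\|\to0.$$

*Moreover, $\mathbb E\|N_n(cr_n)\|^p\to0$.*

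*Proof.* By monotonicity it suffices to fix $c$ and take $\lambda=cr_n$.

*The case $p=2$.* For almost every $\xi$, the variable $\varepsilon(\xi)$ is centered with finite variance $\sigma^2(\xi)$, and $\int\sigma^2=\mathbb E\|\epsilon\|^2$. Apply Lemma 1 conditionally on all the inputs, and integrate over $\xi$:

$$\mathbb E\int\sup_n\max_{0\le i\le n}|N_n^{(i)}(\lambda)|^2\le116\,\mathbb E\|\epsilon\|^2/\lambda.\tag{10}$$

By (7) and Lemma 1, almost surely $\max_i|N_n^{(i)}(c)|\to0$ almost everywhere. Both assertions follow from (10) by dominated convergence.

*Almost sure convergence for $p<2$.* We use the truncation of Marcinkiewicz and Zygmund. Let $\gamma=2/p-1$ and

$$\epsilon_{i,k}=\epsilon_i\mathbf 1\{\|\epsilon_i\|^p\le2^k\},\qquad\mu_k=\mathbb E\epsilon_{1,k},\qquad t_k=c2^{k\gamma}/2.$$

Since $\sum_k2^k\mathbb P(\|\epsilon\|^p>2^k)<\infty$, almost surely we have, for all large $k$, $\epsilon_i=\epsilon_{i,k}$ for every $i\le2^k$. For $2^{k-1}<n\le2^k$ we have $cr_n\ge t_k$. It is thus enough to bound, at the parameter $t_k$, the contributions of the noises $\epsilon_{i,k}-\mu_k$ and $\mu_k$.

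Let $A_k$ be the largest squared norm of the first contribution, over $n\le2^k$ and all deletions. By (10), for a constant $C$ depending on $c$ and $p$,

$$\sum_k\mathbb EA_k\le\frac{232}c\,\mathbb E\Big[\|\epsilon\|^2\sum_{k:\,2^k\ge\|\epsilon\|^p}2^{-k\gamma}\Big]\le C\,\mathbb E\|\epsilon\|^{2-p\gamma}=C\,\mathbb E\|\epsilon\|^p<\infty.$$

So $A_k\to0$ almost surely.

By the Cauchy–Schwarz inequality and $\sqrt s/(s+t)\le1/(2\sqrt t)$, the second contribution has norm at most

$$\|\mu_k\|\big(2^k/(4t_k)\big)^{1/2}=O\big(\|\mu_k\|2^{k(1-1/p)}\big),$$

with or without deletion. Since $\mathbb E\epsilon=0$,

$$\|\mu_k\|2^{k(1-1/p)}\le\mathbb E\big[\|\epsilon\|^p\mathbf 1\{\|\epsilon\|^p>2^k\}\big]\to0.$$

*Convergence in mean for $p<2$.* Condition on the inputs and put $f_i=\mathcal X_i^*/(S_n+\lambda)$, so that $\sum_{i\le n}|f_i|^2\le1/(4\lambda)$. For $1\le s\le2$, symmetrization, Jensen's inequality and Hölder's inequality give

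$$\begin{aligned}\mathbb E\|N_n(\lambda)\|^s&\le2^s\,\mathbb E\Big(\sum_i\|\varepsilon_if_i\|^2\Big)^{s/2}\le2^s\,\mathbb E\sum_i\|\varepsilon f_i\|^s\\&\le2^sn^{1-s/2}\,\mathbb E\Big(\sum_i\|\varepsilon f_i\|^2\Big)^{s/2}\le\Big(\frac{n^{2/s-1}}\lambda\Big)^{s/2}\mathbb E\|\epsilon\|^s.\end{aligned}$$

Split $\epsilon$ into a bounded centered part and a centered part with arbitrarily small $p$th moment. Apply this bound with $s=2$ to the former and with $s=p$ to the latter. Since $r_n\to\infty$, the result follows. ∎

### 4.3 Sufficiency in Theorem 1

Assume (5). Then $p>1$, and we may replace $p$ by $\min(p,2)$. Assertion (b) follows from (6), (8), Lemma 2 and $\|B_n\|\le\|\beta\|$.

We turn to (c). Since $\hat\lambda_n\ge\lambda_n$, Lemma 2 gives $\|N_n(\hat\lambda_n)\|\to0$. This settles the case $\beta=0$. For $\beta\ne0$, by (8), it suffices to show that $\hat\lambda_n/n\to0$. All limits in this subsection are almost sure.

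Fix $\delta>0$ and let $\Delta_n=\{\lambda_n\}\cup[\delta n,\infty]$. We claim that, uniformly in $\lambda\in\Delta_n$,

$$CV_n(\lambda)=\frac1n\sum_{i=1}^n\|\varepsilon_i\|^2+\Gamma_n(\lambda)+o(1),\qquad\Gamma_n(\lambda):=\int\frac{S_n}n|B_n(\lambda)|^2.\tag{11}$$

For PCV, put $D_i=B_n^{(i)}-N_n^{(i)}$, so that $PCV_n=n^{-1}\sum_i\|\varepsilon_i+\mathcal X_iD_i\|^2$. By $(H3)$, $\kappa_n:=\max_{i\le n}\|X_i\|_1^2=o(n)$. For $\lambda\ge\delta n$ we have

$$|B_n^{(i)}-B_n|\le|\beta|\,\kappa_n/(\delta n).$$

For $\lambda=\lambda_n$, both $|B_n^{(i)}|$ and $|B_n|$ are at most $\lambda_n|\beta|/((S_n-\kappa_n)_++\lambda_n)$, which tends to zero in $L^2$ by (7). Together with Lemma 2, this gives

$$\eta_n:=\sup_{\lambda\in\Delta_n}\max_{1\le i\le n}\|D_i-B_n\|\to0.\tag{12}$$

For GCV, put $D_i=B_n-N_n$, so that (12) holds by Lemma 2. The ridge estimator minimizes the penalized sum of squares at each frequency, hence $\sum_i|\mathcal Y_i-\hat\beta_n\mathcal X_i|^2\le\sum_i|\mathcal Y_i|^2$. The denominator in $GCV_n$ lies in $[1-1/n,1]$, so removing it changes the criterion by at most

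$$\frac6{n^2}\sum_i\|Y_i\|^2\le6\,\frac{\max_{i\le n}\|Y_i\|}n\cdot\frac1n\sum_i\|Y_i\|.$$

This tends to zero because $\mathbb E\|Y\|<\infty$.

Thus for both criteria $CV_n=n^{-1}\sum_i\|\varepsilon_i+\mathcal X_iD_i\|^2+o(1)$. Replacing $D_i$ by $B_n$ changes this expression by at most

$$\frac{\eta_n}n\sum_i\|X_i\|_1\Big(2\|\epsilon_i\|+\|X_i\|_1(2\|\beta\|+\eta_n)\Big).$$

This tends to zero by $(H3)$ and $\mathbb E(\|X\|_1\|\epsilon\|)=\mathbb E\|X\|_1\,\mathbb E\|\epsilon\|<\infty$. Expanding the squares leaves a cross term bounded by $2\|\beta\|\,\|M_n\|/n$. It tends to zero by the strong law in $L^2$, since $\varepsilon\mathcal X^*$ is integrable and centered. This proves (11).

By (8), $\Gamma_n(\lambda_n)\le\|B_n(\lambda_n)\|^2\,n^{-1}\sum_i\|X_i\|_1^2\to0$. On the other hand, monotonicity, (7) and Fatou's lemma give

$$\liminf_n\inf_{\lambda\ge\delta n}\Gamma_n(\lambda)\ge\int\frac{m\,\delta^2|\beta|^2}{(m+\delta)^2}>0.$$

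As $CV_n(\hat\lambda_n)\le CV_n(\lambda_n)$, we conclude that $\hat\lambda_n<\delta n$ eventually. Letting $\delta$ run over the positive rationals proves (c), and (d) follows. ∎

### 4.4 Proof of Theorem 2 and Necessity in Theorem 1

Here $\mathcal X_i=\rho_iG$, with $G(\xi)=(1+2\pi\mathrm i\xi)^{-1}$, $m=|G|^2$ and $S_n=nm$. Put

$$Z_i=\rho_i\mathcal Y_i,\qquad\bar Z=\frac1n\sum_iZ_i,\qquad v=\frac1{n-1}\sum_i|Z_i-\bar Z|^2,\qquad u_\lambda=\frac\lambda{(n-1)m+\lambda},$$

with $u_\infty=1$. After multiplication by $\rho_i$, the $i$th residuals in PCV and GCV are respectively

$$Z_i-(1-u_\lambda)\frac{n\bar Z-Z_i}{n-1}\qquad\text{and}\qquad\frac{n-u_\lambda}{n-1}\Big(Z_i-\frac{nm}{nm+\lambda}\bar Z\Big).$$

Both equal $u_\lambda\bar Z+\frac{n-u_\lambda}{n-1}(Z_i-\bar Z)$. Hence

$$n\,CV_n(\lambda)=n\|u_\lambda\bar Z\|^2+\frac1{n-1}\int(n-u_\lambda)^2v.$$

With $\hat u=u_{\hat\lambda_n}$, the assumption on $\hat\lambda_n$ implies

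$$n\|\hat u\bar Z\|^2\le n\|u_{\lambda_n}\bar Z\|^2+\frac{2n}{n-1}\int\hat uv.\tag{13}$$

We build the noise by a gliding hump argument. The next lemma supplies one hump.

**Lemma 3** *In the setting of Theorem 2, let $\epsilon^0$ be a causal noise with bounded norm, independent of $X$, and let $0<\eta<1$ and $K>0$. There are arbitrarily large $n$ for which one can find*

- *a real function $\phi$, supported in $[0,1]$, with $|\phi|\le\sqrt2$;*
- *a symmetric variable $\zeta\in\{-1,0,1\}$, independent of $(X,\epsilon^0)$, with $\mathbb P(\zeta\ne0)\le\eta$;*
- *a number $a>0$ with $\|a\zeta\|_{L^p(\mathbb P)}\le\eta$,*

*such that $\mathbb P(\|\hat\beta_n(\hat\lambda_n)-\beta\|>K)\ge0.15$ when the noise is $\epsilon^0+a\zeta\phi$.*

*Proof.* All limits are taken along a subsequence on which $\lambda_n/r_n\to0$. We write $x_n\ll y_n$ for $x_n/y_n\to0$.

*Step 1: choice of the perturbation.* Let $q=\mathbb P(\zeta\ne0)$. If $p\ge2$, take $a=q=\eta$. If $p<2$, let $\gamma=2/p-1$ and take

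$$q=\frac1n\min\Big(\sqrt n,\ (n^\gamma/\lambda_n)^{1/(2\gamma)}\Big),\qquad a=\eta q^{-1/p}.$$

The constraints on $a$ and $\zeta$ hold for large $n$. The variance $V=a^2q$ equals $\eta^3$ in the first case and $\eta^2q^{-\gamma}$ in the second. In both cases,

$$nq\to\infty,\qquad V\ge\eta^3,\qquad\lambda_n\ll V\ll n.$$

Put $\nu=(\lambda_nV)^{1/2}$ and $\tau=\nu^{2/3}V^{1/3}$. Then

$$\lambda_n\ll\nu\ll\tau\ll V,\qquad\nu V/\tau^2\to\infty.\tag{14}$$

Let $J=\{\xi:\nu/2\le nm(\xi)\le2\nu\}$ and $\omega=\lceil\sqrt{n/\nu}/(2\pi)\rceil$. Take

$$\phi(t)=\sqrt2\cos(2\pi\omega t)\mathbf 1_{[0,1]}(t).$$

Its transform has norm one and equals $\Phi=(\chi(\cdot-\omega)+\chi(\cdot+\omega))/\sqrt2$, where $\chi=\mathcal F\mathbf 1_{[0,1]}$. We have $\omega\to\infty$, and eventually $J\supset\{0.9\,\omega\le|\xi|\le1.1\,\omega\}$. Thus $\|\Phi\mathbf 1_{J^c}\|\to0$. By (14), $u_{\lambda_n}\to0$ and $u_\tau\to1$ uniformly on $J$. Also $\mathbf 1_J\to0$ pointwise.

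*Step 2: the terms of (13).* We have

$$\sqrt n\,\bar Z=\sqrt n\,\beta G+\Xi+\sqrt V\,T\Phi,\qquad\Xi=\frac1{\sqrt n}\sum_i\rho_i\varepsilon_i^0,\quad T=\frac1{\sqrt{nq}}\sum_i\rho_i\zeta_i.\tag{15}$$

By Lindeberg's theorem, $T$ converges in law to $\mathcal N(0,1)$. Moreover $\mathbb E|\Xi|^2=\sigma_0^2:=\mathbb E|\varepsilon^0|^2$, a fixed integrable function. For $\lambda\in\{\lambda_n,\tau\}$, $u_\lambda\to0$ pointwise, and

$$n\|u_\lambda\beta G\|^2\le\lambda\|\beta\|^2=o(V),\qquad\mathbb E\|u_\lambda\Xi\|^2=\int u_\lambda^2\sigma_0^2\to0.$$

Consequently,

$$n\|u_{\lambda_n}\bar Z\|^2=o_P(V),\qquad n\|u_\tau\bar Z\|^2=V(T^2+o_P(1)).\tag{16}$$

Since $\sum_i|Z_i-\bar Z|^2\le\sum_i|Z_i-\beta G|^2$, we also have

$$\sqrt v\le\sqrt{v_0}+\sqrt{VW}\,|\Phi|,\qquad v_0=\frac{\sum_i|\varepsilon_i^0|^2}{n-1},\quad W=\frac{\sum_i\zeta_i^2}{(n-1)q}.\tag{17}$$

Here $\mathbb Ev_0\le2\sigma_0^2$, and $W\to1$ in probability.

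*Step 3: location of $\hat\lambda_n$.* By (13), (16) and (17), $n\|\hat u\bar Z\|^2=O_P(V)$. Then (15) gives $\|\hat u\beta G\|=O_P(\sqrt{V/n})=o_P(1)$.

Fix $\delta>0$. On the event $\hat\lambda_n\ge\delta(n-1)$ we have $\|\hat u\beta G\|\ge\|\delta\beta G/(m+\delta)\|>0$, so the probability of this event tends to zero. Outside it, $\int\hat uv_0\le\int\delta v_0/(m+\delta)$. The expectation of the last integral is at most $2\int\delta\sigma_0^2/(m+\delta)$, which tends to zero with $\delta$. Hence $\int\hat uv_0=o_P(1)$.

By (17) and Minkowski's inequality, $\int\hat uv\le V(1+o_P(1))$. Returning to (13), we obtain

$$n\|\hat u\bar Z\|^2\le V(2+o_P(1)).$$

On the event $\hat\lambda_n\ge\tau$ we have $\hat u\ge u_\tau$, so (16) forces $T^2\le2+o_P(1)$. The limit law of $T$ is continuous, and therefore

$$\mathbb P(\hat\lambda_n<\tau,\ T^2>2)\to\mathbb P(\mathcal N(0,1)^2>2)=0.157\ldots\tag{18}$$

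*Step 4: the error.* We have $M_n=\sqrt n\,G^*(\Xi+\sqrt V\,T\Phi)$ and $\mathbb E\|\Xi\mathbf 1_J\|^2\to0$. On the event in (18),

$$\|\hat\beta_n(\hat\lambda_n)-\beta\|\ge\|N_n(\tau)\mathbf 1_J\|-\|\beta\|\ge\frac{\sqrt{\nu V/2}}{2\nu+\tau}\big(\sqrt2-o_P(1)\big)-\|\beta\|.$$

By (14), the right side tends to infinity in probability. ∎

*Proof of Theorem 2.* Start from the zero noise and $n_0=1$. At step $k\ge1$, apply Lemma 3 with

$$\epsilon^0=\sum_{j<k}a_j\zeta^{[j]}\phi_j,\qquad K=k,\qquad\eta=\eta_k:=\frac{2^{-k}}{100\,n_{k-1}}.$$

This yields $n_k>n_{k-1}$ and a term $a_k\zeta^{[k]}\phi_k$. We take the $\zeta^{[k]}$ mutually independent and independent of $X$.

Let $\epsilon=\sum_ka_k\zeta^{[k]}\phi_k$. Almost surely only finitely many terms are nonzero. The sum is real, symmetric and supported in $[0,1]$, and the $L^p(\mathbb P)$ norm of $\sup_t|\epsilon(t)|$ is at most $\sqrt2\sum_k\eta_k<\infty$.

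The probability that a term of index $j>k$ appears among the first $n_k$ observations is at most $n_k\sum_{j>k}\eta_j\le0.01$. Outside this event the sample coincides with that of step $k$. Hence $\mathbb P(\|\hat\beta_{n_k}(\hat\lambda_{n_k})-\beta\|>k)\ge0.14$ for every $k$. ∎

*End of the proof of Theorem 1.* Suppose that (5) fails. If $\lambda_n\ge\delta n$ infinitely often for some $\delta>0$, take the input of Theorem 2, $\theta\ne0$ and $\epsilon=0$. For those $n$ the error is at least $\|\delta\beta/(m+\delta)\|>0$, so (d) fails. Otherwise Theorem 2 applies, and (d) fails again. Thus (d) implies (a). Applying this implication to the sets $\{\lambda_n\}$ shows that (b) implies (a). ∎

### 4.5 Proof of Theorem 3

The proof combines the uniqueness property of Section 4.1 with two known devices. These are differencing to symmetrize the noise (see e.g. Honoré and Powell [1994]) and the stability of regularized minimizers for a shifted Lipschitz loss (Christmann et al. [2009]).

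Regard $L^2$ as a real Hilbert space. The function $h$ is strictly convex and 1-Lipschitz, with gradient $y/h(y)$. The pairs $(\mathcal U_j,\mathcal V_j)$ are i.i.d. Dropping the index, we have $\mathcal V=\beta\mathcal U+e$, where $|\mathcal U|\le1$. By the independence in $(H1)$, $(\mathcal U,e)$ and $(\mathcal U,-e)$ have the same law.

The function $R(b):=\mathbb E[h(\mathcal V-b\,\mathcal U)-h(e)]$ is finite, convex and 1-Lipschitz. With $d=(\beta-b)\mathcal U$, symmetry gives

$$R(b)=\tfrac12\mathbb E\big[h(e+d)+h(e-d)-2h(e)\big]\ge0,$$

with equality only if $d=0$ almost surely. With positive probability $X_2\ne X_1$, and then $\mathcal U\ne0$ almost everywhere by Section 4.1. So $\beta$ is the only zero of $R$.

For $\alpha>0$, let $b_\alpha$ minimize $R(b)+\alpha\|b\|^2/2$. Comparison with $\beta$ gives $\|b_\alpha\|\le\|\beta\|$ and $R(b_\alpha)\le\alpha\|\beta\|^2/2$. Since $R$ is weakly lower semicontinuous, every weak limit point of $b_\alpha$ as $\alpha\to0$ equals $\beta$. The bound on the norms then gives $\|b_\alpha-\beta\|\to0$.

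Now take $\alpha=k^{-1/4}$ and define

$$\psi_j:=-\frac{\mathcal U_j^*(\mathcal V_j-b_\alpha\mathcal U_j)}{h(\mathcal V_j-b_\alpha\mathcal U_j)},\qquad\text{so that }\|\psi_j\|\le1.$$

Differentiation under the expectation is justified by the Lipschitz property, and the first-order condition for $b_\alpha$ reads $\mathbb E\psi_1+\alpha b_\alpha=0$. The function $F_k$ in (4) is $\alpha$-strongly convex and $\nabla F_k(\tilde\beta_n)=0$. Hence

$$\alpha\|\tilde\beta_n-b_\alpha\|\le\|\nabla F_k(b_\alpha)\|=\Big\|\frac1k\sum_{j\le k}(\psi_j-\mathbb E\psi_j)\Big\|=:\Omega_k.$$

We have $\mathbb E\Omega_k\le k^{-1/2}$, and changing one $\psi_j$ changes $\Omega_k$ by at most $2/k$. The bounded differences inequality (McDiarmid [1989]) gives

$$\mathbb P(\Omega_k>k^{-1/2}+t)\le e^{-kt^2/2}.$$

Take $t=k^{-1/3}$ and apply the Borel–Cantelli lemma. Almost surely, $\|\tilde\beta_n-b_\alpha\|\le2k^{-1/12}$ for all large $n$. Since $b_\alpha\to\beta$, the theorem follows. ∎

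## 5 Conclusions

For each moment class of centered noise, condition (5) describes all the nonrandom parameters that make the FFDE universally consistent, and weak and strong universal consistency coincide. For inputs satisfying $(H3)$, the same condition governs cross-validation. In practice, when the noise has finite variance, it is enough to keep the smallest candidate parameter fixed and positive. When no moment can be assumed, the reweighted estimator remains strongly consistent for every input that is not deterministic.

The necessity of (5) concerns a class of models, so a particular model may allow smaller parameters. We have assumed fully observed curves and have not studied rates of convergence.

## References

Chen, X., Zhu, L.-X. and Fang, K.-T. (1996). Almost sure convergence of weighted sums. *Statistica Sinica* 6, 499–507.

Christmann, A., Van Messem, A. and Steinwart, I. (2009). On consistency and robustness properties of support vector machines for heavy-tailed distributions. *Statistics and Its Interface* 2, 311–327.

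Duren, P. L. (1970). *Theory of $H^p$ Spaces*. Academic Press, New York.

Hájek, J. and Rényi, A. (1955). Generalization of an inequality of Kolmogorov. *Acta Mathematica Academiae Scientiarum Hungaricae* 6, 281–283.

Harrach, B., Jahn, T. and Potthast, R. (2020). Beyond the Bakushinskii veto: regularising linear inverse problems without knowing the noise distribution. *Numerische Mathematik* 145, 581–603.

Honoré, B. E. and Powell, J. L. (1994). Pairwise difference estimators of censored and truncated regression models. *Journal of Econometrics* 64, 241–278.

Jahn, T. and Kirilin, M. (2025). Convergence of generalized cross-validation with applications to ill-posed integral equations. arXiv:2506.14558.

Jin, M. and Chen, X. (1999). Strong consistency of least squares estimate in multiple regression when the error variance is infinite. *Statistica Sinica* 9, 289–296.

Lai, T. L., Robbins, H. and Wei, C. Z. (1978). Strong consistency of least squares estimates in multiple regression. *Proceedings of the National Academy of Sciences USA* 75, 3034–3036.

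Lukas, M. A. (2006). Robust generalized cross-validation for choosing the regularization parameter. *Inverse Problems* 22, 1883–1902.

[MCH] Manrique, T., Crambes, C. and Hilgert, N. Estimation in functional convolution model.

Manrique, T., Crambes, C. and Hilgert, N. (2018). Ridge regression for the functional concurrent model. *Electronic Journal of Statistics* 12, 985–1018.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 148–188.
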